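# The Worst-Case Loss of Myopic Sensing When k Channels Are Sensed and m Are Used: Identical, Positively Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user has $N$ independent, identical, positively correlated two-state Markov channels. In each slot it senses $k$ of them without error and transmits on at most $m$ of those found good. Myopic sensing is optimal when $m=k$, but for $m<k$ its optimality is known only under restrictive conditions. We bound the fraction of the optimal reward that it loses when no such condition is imposed. For finite-horizon and discounted reward, with initial beliefs between the transition probabilities $p_{01}$ and $p_{11}$, the worst-case loss has exact order $(k-m)/(k\ln(ek/m))$. For average reward from a stationary start, the loss is at most $\sqrt{3/k}$ for all $N$ and $m$, and this order is attained at $m=\lfloor k/2\rfloor$. In the limit of many channels we determine the worst-case average-reward loss exactly, for every $(k,m)$. It has order $\sqrt{m(k-m)/k^3}$, and so is positive whenever $m<k$.

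**Index Terms:** opportunistic spectrum access, POMDP, restless bandits, myopic policy, approximation ratio

## I. Introduction

This paper concerns a partially observed control problem on $N$ independent Markov chains. Each chain has states $1$ (good) and $0$ (bad), and all have the same transition probabilities $p_{ij}$. In every slot a user observes $k$ chains of its choice and earns one unit for each good one, up to a limit of $m\le k$ units. The *myopic* policy observes the $k$ chains most likely to be good.

In opportunistic spectrum access the chains are channels, $k$ is the sensing capacity and $m$ is the transmission capacity. When $m<k$, the myopic policy spends sensors on good channels that it cannot use. Those sensors could instead search for replacements.

Earlier work asked when the myopic policy is exactly optimal. For $p_{11}\ge p_{01}$ it is optimal when $k=m=1$ [2], [3], and more generally when $m=k$ [4]. Liu, Liu and Ahmad [1] treated the general $(k,m)$ model; see also [5]. Apart from the case $k\ge N-1$, their conditions require the discount factor or $p_{11}-p_{01}$ to be small. For $m=1$ the admissible range shrinks exponentially in $k$. The counterexamples in [1] and [6] show that optimality can fail. They have horizons of at most five slots, initial beliefs outside $[p_{01},p_{11}]$, and gaps below $10^{-3}$. This left open how much the myopic policy can lose, and whether it loses anything in steady state.

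We answer these questions for $p_{01}\le p_{11}<1$. Table I lists the worst-case fraction of the optimal reward that is lost. All implied constants are absolute.

| Criterion | Channels | Worst-case loss |
|---|---|---|
| Finite horizon or discounted, initial beliefs in $[p_{01},p_{11}]$ | all $N$ | $\Theta\big((k-m)/(k\ln(ek/m))\big)$ |
| Average reward, stationary start | all $N$ | at most $\sqrt{3/k}$; $\Theta(k^{-1/2})$ for the worst $m$ |
| Average reward, stationary start | $N\to\infty$ | exactly $1-\gamma(k,m)=\Theta\big(\sqrt{m(k-m)/k^3}\big)$ |

*Table I. Summary of results. The constant $\gamma$ is defined in (9).*

The proofs bound every policy by a round robin that is allowed extra observations, and then bound the value of one extra observation by an order statistic. The two inequalities in Lemma 1 adapt the induction of [4], and Lemma 5 is a slot-by-slot form of the monotonicity and boundedness lemmas of [1]. The bounds on myopic throughput in Theorem 3(a) follow the method used for $m=k$ in [2] and [7]. Our lower bounds use a policy that keeps good channels in reserve; the benefit of probing a channel other than the best was shown in a related model in [10]. Approximation guarantees for other policies appear in [8], for additive rewards, and in [9], for submodular rewards with observed states.

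Section II gives the model and the common tools. Section III treats finite-horizon and discounted reward. Sections IV and V treat average reward, for arbitrary $N$ and for large $N$. Sections VI and VII discuss what remains open and conclude. The longer proofs are in the Appendix.

## II. Problem Formulation and Preliminaries

### A. Problem formulation

Throughout, $1\le m\le k\le N$ and $0\le p_{01}\le p_{11}<1$. Write

$$r=k-m,\quad \delta=p_{11}-p_{01},\quad \omega_o=\frac{p_{01}}{1-\delta},\quad \tau(x)=p_{01}+\delta x,\quad f(j)=\min(j,m).$$

Given the past observations, the channels are independent. The *belief* $\omega_i(t)$ is the probability that channel $i$ is good in slot $t$. It becomes $p_{11}$ or $p_{01}$ if the channel is sensed good or bad, and $\tau(\omega_i(t))$ otherwise. If $X_t$ of the sensed channels are good, the reward is $f(X_t)$. There are three objectives.

- **(P1)** Maximize $\mathbb E\sum_{t=1}^T\beta^{t-1}f(X_t)$, where $0<\beta\le1$.
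- **(P2)** Maximize the same sum with $T=\infty$ and $\beta<1$.
- **(P3)** Maximize the long-run average reward. Here $p_{01}>0$ and all initial beliefs equal $\omega_o$.

Let $V$ and $W$ be the optimal and myopic values in (P1) or (P2), and let $J^*$ and $J^g$ be those in (P3). The *loss* is $1-W/V$ or $1-J^g/J^*$, taken to be zero if $V=0$. Let $L_i(k,m)$ be the supremum of the loss in (P$i$) over all other parameters, with initial beliefs restricted to $[p_{01},p_{11}]$.

Let $V^T$ be the undiscounted optimum over $T$ slots from the stationary start. A policy can forget its past and restart, so $V^T$ is superadditive and

$$J^*=\lim_T V^T/T=\sup_T V^T/T. \tag{1}$$

Lemma 5 will show that the myopic reward per slot converges to $J^g$.

### B. The myopic policy as an operation on words

The myopic policy lists the channels in descending order of belief. It senses the first $k$ and moves those found bad to the end. The list stays sorted because $\tau$ is nondecreasing [1], [2].

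The true states, read along the list, form a word $s\in\{0,1\}^N$. Let $|s|_j$ be the number of ones among its first $\min(j,N)$ entries, and put $R(s)=f(|s|_k)$. Let $M$ move the first zero of a word to the end, leaving the all-ones word fixed. Myopic sensing replaces $s$ by $M^{k-|s|_k}s$.

Write $s\succeq s'$ if $|s|_j\ge|s'|_j$ for all $j$, with equality at $j=N$. Equivalently, $s$ arises from $s'$ by changing adjacent entries $01$ to $10$ repeatedly. Since $|Ms|_j=\min(j,|s|_{j+1})$, the map $M$ preserves $\succeq$. Also $Ms\succeq s$ and $R(Ms)-R(s)\in\{0,1\}$.

### C. An upper bound on every policy

Fix $T$ and $\beta$. Set $u_{T+1}=0$ and

$$u_t(s)=R(s)+\beta\,\hat u_{t+1}\big(M^{k-R(s)}s\big). \tag{2}$$

Here $U_t(\omega)$ is the mean of $u_t$ over a word with independent entries of means $\omega$, and $\hat u_t(s)=U_t(\tau s)$, with $\tau$ applied entrywise. Recursion (2) describes a round robin in which good channels beyond the $m$th use up no sensor.

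Call a function $v$ *regular* if it is nondecreasing for $\succeq$ and $v(Ms)\le v(s)+1$ for all $s$.

**Lemma 1 (Regularity).** *The functions $u_t$ and $\hat u_t$ are regular.*

*Proof.* Suppose that $u_t$ is regular. Since $U_t$ is affine in each coordinate, exchanging adjacent beliefs gives

$$U_t(..,x,y,..)-U_t(..,y,x,..)=(x-y)\big[U_t(..,1,0,..)-U_t(..,0,1,..)\big]. \tag{3}$$

The bracket is nonnegative, so $\hat u_t$ is monotone. For any word $x$ of length $N-1$ and any bit $z$, regularity gives $u_t(x,z)\le u_t(z,x)+1$. Averaging gives the same inequality for $\hat u_t$. Hence, for $s=(1^a,0,x)$,

$$\hat u_t(Ms)\le \hat u_t(0,1^a,x)+1\le\hat u_t(s)+1.$$

Now suppose that $v=\beta\hat u_{t+1}$ is regular. If $s\succeq s'$, then $R(s)\ge R(s')$, and

$$u_t(s')=R(s')+v(M^{k-R(s')}s')\le R(s)+v(M^{k-R(s)}s')\le u_t(s).$$

If $R(Ms)=R(s)+1$, then (2) gives $u_t(Ms)=u_t(s)+1$. If $R(Ms)=R(s)$, then $u_t(Ms)\le u_t(s)+1$ by regularity of $v$. Backward induction completes the proof. ∎

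**Proposition 1.** *From a descending belief vector $\omega$ in slot $t$, no policy earns more than $U_t(\omega)$.*

*Proof.* Use backward induction. Given any set to be sensed, form a list $\omega'$ with that set first and the other channels in descending order. Let $s$ be its word. Given the sensing outcome, $M^{k-|s|_k}s$ has independent entries with descending means. The value of the action is therefore at most

$$\mathbb E\big[R(s)+\beta\hat u_{t+1}(M^{k-|s|_k}s)\big]\le U_t(\omega')\le U_t(\omega).$$

The first inequality uses $R(s)\le|s|_k$ and monotonicity. The second uses (3). ∎

For $m=k$, (2) is the myopic recursion, and we recover the theorem of [4]. For $N=k$ there is only one action. In the proofs of Theorems 1 and 2 we may thus assume $m<k<N$.

### D. The value of one extra observation

Call a random word *$K$-ordered* if its entries are independent, their means are nonincreasing, and the first $K$ entries are ones. Let

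$$D(K)=\sup\ \mathbb E[\hat u_t(Ms)-\hat u_t(s)],$$

the supremum being over $t$ and $K$-ordered $s$. The next lemma is the main estimate.

**Lemma 2 (Extra observation).** *Let $m<k<N$. If $K\ge m$, then $D(K)\le\min\{1,2m/r\}$. If $p_{11}>0$ and $K\ge m+\ell$ for an integer $1\le\ell\le r/2$, then also*

$$D(K)\le\frac{2m}{r\,p_{11}}\Big(\sum_{j=m+1}^{m+\ell}\frac1j\Big)^{-1}.$$

**Proposition 2.** *In (P1), with $Y_t=(X_t-m)^+$ and expectations taken under the myopic policy,*

$$V-W\le\sum_{t=1}^T\beta^{t-1}\,\mathbb E[Y_tD(X_t)]. \tag{4}$$

*Proof.* Let $s_t$ be the myopic word in slot $t$, and put $s_t^+=M^{k-X_t}s_t$. Then $\mathbb E\hat u_{t+1}(s_t^+)=\mathbb Eu_{t+1}(s_{t+1})$. Telescoping (2) gives

$$U_1(\omega)-W=\sum_t\beta^t\,\mathbb E\big[\hat u_{t+1}(M^{Y_t}s_t^+)-\hat u_{t+1}(s_t^+)\big].$$

Given the observations, $s_t^+$ is $X_t$-ordered. By conditioning on the positions of its first $i$ zeros, we see that $M^is_t^+$ is a mixture of $X_t$-ordered words. Each of the $Y_t$ applications of $M$ thus contributes at most $D(X_t)$. Now apply Proposition 1. ∎

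### E. Slow channels and the reserve policy

The *reserve policy* marks a channel when it is sensed good and unmarks it when it is sensed bad. In each slot it senses $m$ marked channels, or all of them if there are fewer. It puts the remaining sensors on unmarked channels that it has never sensed, as long as these last.

Fix $j_0\in\{0,k\}$ and $\rho_0>0$. For small $\epsilon$, take $p_{11}=1-\epsilon$ and $N\ge\epsilon^{-2}$. Give $j_0$ channels the initial belief $p_{11}$ and mark them. Give the others the belief $\epsilon\rho_0$. We use two choices of $p_{01}$:

- the one with $\omega_o=\epsilon\rho_0$, for which we put $\rho(\theta)=\rho_0$;
- $p_{01}=0$, for which we put $\rho(\theta)=\rho_0e^{-\theta}$.

Let $X(\theta)$ and $K(\theta)$ be birth–death processes started at $j_0$. In state $j$ both have death rate $j$. Their birth rates are $\rho(\theta)(k-j)$ and $\rho(\theta)(k-f(j))$, respectively.

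**Lemma 3 (Slow channels).** *Fix $\theta_1>0$. As $\epsilon\to0$, the expected reward in the first $\lfloor\theta_1/\epsilon\rfloor$ slots, multiplied by $\epsilon$, tends to $\int_0^{\theta_1}\mathbb Ef(X(\theta))\,d\theta$ under the myopic policy and to $\int_0^{\theta_1}\mathbb Ef(K(\theta))\,d\theta$ under the reserve policy.*

## III. Finite Horizon and Discounted Reward

### A. Loss of myopic sensing

**Theorem 1.** *Let $p_{01}\le p_{11}<1$. In (P1) and (P2) the loss is at most $\min\{(k-m)/k,\,2/3\}$ for all initial beliefs. If the initial beliefs lie in $[p_{01},p_{11}]$, it is also at most $10/(10+\ln(k/m))$. There is an absolute constant $c>0$ such that, for $i=1,2$,*

$$c\,\frac{k-m}{k\ln(ek/m)}\le L_i(k,m)\le 11\,\frac{k-m}{k\ln(ek/m)}. \tag{5}$$

The lower bound rests on the following lemma.

**Lemma 4 (Hard instances).** *For $i=1,2$, the quantity $L_i(k,m)\,k\ln(ek/m)/(k-m)$ is bounded away from zero over all $m<k$.*

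*Proof of Theorem 1.* It suffices to prove the upper bounds for (P1), since (P2) follows as $T\to\infty$. We have

$$\mathbb EY_t\le r\,\mathbb P(X_t\ge m),\qquad \mathbb Ef(X_t)\ge m\,\mathbb P(X_t\ge m).$$

Hence (4) and Lemma 2 give $V-W\le\min\{r/m,2\}\,W$. This is the first claim.

Put $\Lambda=\ln(k/m)$. The second claim is $V-W\le10W/\Lambda$, which follows from the first if $k<16m$. Otherwise take $\ell=\lfloor\sqrt{km}\rfloor-m$. Then $1\le\ell\le r/2$, and

$$\frac{\ell}{r}\le\sqrt{\frac mk}\le\frac1\Lambda,\qquad \sum_{j=m+1}^{m+\ell}\frac1j\ge\ln\frac{\sqrt{km}}{2m}\ge\frac\Lambda4.$$

All beliefs are at most $p_{11}$, which we may assume positive. Inspect the $k$ sensed channels one at a time. At most $r$ remain after the $m$th good one, so $\mathbb EY_t\le rp_{11}\mathbb P(X_t\ge m)$. Apply the first bound of Lemma 2 when $Y_t<\ell$, and the second otherwise:

$$\mathbb E[Y_tD(X_t)]\le\frac{2m\ell}{r}\,\mathbb P(X_t\ge m)+\frac{8m}{rp_{11}\Lambda}\,\mathbb EY_t\le\frac{10}{\Lambda}\,\mathbb Ef(X_t).$$

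With (4) this proves the second claim.

The upper bound in (5) follows from the first claim if $\Lambda\le10$. If $\Lambda>10$, it follows from the second claim and $r/k\ge10/11$. The lower bound is Lemma 4. ∎

### B. Special cases

**Case 1: $m=k-1$.** The worst-case loss is $\Theta(1/k)$.

**Case 2: $m=1$.** The worst-case loss is $\Theta(1/\ln k)$. The policy thus becomes uniformly near-optimal as $k$ grows, although the optimality conditions of [1] become more restrictive.

**Case 3: $m=\lfloor k/2\rfloor$.** The worst-case loss stays bounded away from zero. The next section shows that this is a transient effect.

## IV. Average Reward: Arbitrary N

**Theorem 2.** *Let $0<p_{01}\le p_{11}<1$. For every $N$, the loss in (P3) satisfies*

$$1-\frac{J^g}{J^*}\le\min\Big\{\sqrt{\frac3k},\ \frac1{2\sqrt m},\ \frac{k-m}{k}\Big\}.$$

*For $k\ge2$, $\max_mL_3(k,m)=\Theta(k^{-1/2})$.*

We need two facts about the myopic policy. For a nondecreasing 1-Lipschitz function $g$, let $F_n(\omega)=\mathbb E[g(X_{n+1})\mid\omega(1)=\omega]$.

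**Lemma 5 (Contraction).** *If $\omega\le\omega'$ are descending belief vectors, then $0\le F_n(\omega')-F_n(\omega)\le\delta^n\|\omega'-\omega\|_1$. Consequently the law of $X_t$ converges.*

*Proof.* Couple the first-slot counts so that $X\le X'$. This settles $n=0$. After sensing, the sorted beliefs are

$$\omega^+=(1^X,\omega_{k+1},\dots,\omega_N,0^{k-X}). \tag{6}$$

They satisfy $\omega^+\le\omega'^+$ entrywise. Their distance is thus the difference of their sums, whose mean is $\|\omega'-\omega\|_1$. Applying $\tau$ multiplies the distance by $\delta$, and induction gives the first claim. It follows that $|\mathbb Eg(X_{t+1})-\mathbb Eg(X_t)|\le N\delta^{t-1}$, which gives convergence. ∎

**Lemma 6 (Variance).** *From the stationary start, $\operatorname{Var}X_t\le\mathbb EX_t$.*

*Proof.* Let $\mathcal F_n$ be the observations through slot $n$, and let $\Sigma=\sum_i\omega_i^+(t)$. Fix $n\le t$ and condition on $\mathcal F_{n-1}$. By (6) and Lemma 5, $\mathbb E[X_t\mid\mathcal F_n]$ is a $\delta^{t-n}$-Lipschitz function of $X_n$. On the other hand, $\mathbb E[\Sigma\mid\mathcal F_n]$ is an affine function of $X_n$ with slope exactly $\delta^{t-n}$. Summing the variances of the martingale increments gives $\operatorname{Var}X_t\le\operatorname{Var}\Sigma$.

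The total number of good channels is $\mathrm{Bin}(N,\omega_o)$, and its conditional mean is $\Sigma$. Therefore

$$N\omega_o(1-\omega_o)=\operatorname{Var}\Sigma+\mathbb E\sum_i\omega_i^+(1-\omega_i^+).$$

Apart from the $X_t$ entries equal to one, all entries of $\omega^+$ are at most $\omega_o$. The last term is thus at least $(1-\omega_o)(N\omega_o-\mathbb EX_t)$. Hence $\operatorname{Var}\Sigma\le(1-\omega_o)\mathbb EX_t$. ∎

*Proof of Theorem 2.* Let $X$ have the limiting law of $X_t$. Put

$$J=J^g,\qquad S=m-J,\qquad Q=\mathbb E(X-m)^+,\qquad G=J^*-J,$$

and assume $G>0$. Then $G\le S$ and $\operatorname{Var}X\le J+Q$. By (4) and Lemma 2,

$$G\le\min\{1,2m/r\}\,Q\le\frac{3m}{k}\,Q. \tag{7}$$

We claim that $SQ\le J$. Let $v=\operatorname{Var}f(X)$, so that $v\le JS$ and $\operatorname{Cov}(X,f(X))=v+SQ$. The Cauchy–Schwarz inequality gives $(v+SQ)^2\le v(J+Q)$. If $SQ>J$, then $2vSQ\ge vJ$ and $S^2Q^2>JSQ\ge vQ$, a contradiction.

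Also $m/S=1+J/S\le J^*/G$. Thus (7) gives $G^2\le3JJ^*/k$, which proves the first bound.

For the second bound, note that

$$4SQ=(Q+S)^2-(Q-S)^2\le\operatorname{Var}X\le J+Q.$$

The loss is at most $S/m$. Since $G\le Q$, it is also at most $Q/(J+Q)\le1/(4S)$. Multiplying these two estimates gives the bound $1/(2\sqrt m)$.

The third bound follows from Theorem 1 and (1). The lower bound on $\max_mL_3$ follows from Theorem 3 below, with $m=\lfloor k/2\rfloor$. ∎

## V. Average Reward: Many Channels

### A. The exact worst-case ratio

For $\rho>0$, let $a$ be the law $\mathrm{Bin}(k,\rho/(1+\rho))$. Define a second law on the nonnegative integers by

$$a_j^*\ \propto\ \frac{\rho^j}{j!}\prod_{i=0}^{j-1}\big(k-f(i)\big). \tag{8}$$

These are the stationary laws of the two processes in Lemma 3 when $\rho$ is constant. Put

$$A(\rho)=\sum_jf(j)a_j,\qquad A^*(\rho)=\sum_jf(j)a^*_j,\qquad\gamma(k,m)=\inf_{\rho>0}\frac{A(\rho)}{A^*(\rho)}. \tag{9}$$

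**Theorem 3.** *Consider (P3) with $m<k$ and $0<p_{01}\le p_{11}<1$. Put $\rho=\omega_o/(1-p_{11})$.*

*(a) For every $N$,*
$$(1-\delta^{\lfloor N/k\rfloor})A(\rho)\le J^g\le A(\rho),\qquad J^*\le A^*(\rho).$$
*In particular, $J^g/J^*\ge(1-\delta^{\lfloor N/k\rfloor})\gamma(k,m)$.*

*(b) The constant is exact:*
$$\inf_{p_{01},p_{11}}\ \lim_{N\to\infty}J^g/J^*=\gamma(k,m).$$

*(c) For an absolute constant $c>0$,*
$$c\sqrt{m(k-m)/k^3}\le1-\gamma(k,m)\le3\sqrt{m(k-m)/k^3}.$$

The proof uses two lemmas. The first shows that the continuous-time law (8) bounds the discrete-time problem, however fast the channels vary.

**Lemma 7 (Upper bound).** *Under the assumptions of Theorem 3, $V^T\le TA^*(\rho)$ for all $N$ and $T$.*

**Lemma 8 (Size of the gap).** *Let $m<k$ and $\sigma=\sqrt{mr/k}$. Then $c\sigma/k\le1-\gamma(k,m)\le3\sigma/k$ for an absolute constant $c>0$.*

*Proof of Theorem 3.* (a) A channel found bad goes to one of the last $k$ positions. It advances at most $k$ places per slot, so it is next sensed at least $n=\lfloor N/k\rfloor$ slots later. Hence every sensed channel that was not seen good in the preceding slot has belief in $[(1-\delta^n)\omega_o,\omega_o]$.

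For $h\le p_{11}$, the chain $j\mapsto\mathrm{Bin}(j,p_{11})+\mathrm{Bin}(k-j,h)$ is stochastically monotone in $j$ and $h$. Its stationary law is $\mathrm{Bin}(k,h/(h+1-p_{11}))$. Comparison with this chain gives

$$A((1-\delta^n)\rho)\le J^g\le A(\rho).$$

The function $A$ is increasing and concave in $\rho/(1+\rho)$, hence concave in $\rho$, and $A(0)=0$. This gives the stated bounds on $J^g$. The bound on $J^*$ follows from Lemma 7 and (1).

(b) The limit exists because $J^*$ is nondecreasing in $N$ and $J^g\to A(\rho)$. By (a), it is at least $\gamma$. Conversely, fix $\rho$ and use Lemma 3 with constant $\rho$ and $j_0=0$. By (1),

$$\liminf_{\epsilon\to0}J^*\ge\frac1{\theta_1}\int_0^{\theta_1}\mathbb Ef(K(\theta))\,d\theta.$$

The right side tends to $A^*(\rho)$ as $\theta_1\to\infty$, while $J^g\le A(\rho)$ throughout.

(c) This is Lemma 8. ∎

### B. A numerical example

For $(k,m)=(2,1)$,

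$$A(\rho)=1-\frac1{(1+\rho)^2},\qquad A^*(\rho)=1-\frac1{2e^\rho-1}.$$

With many slow channels and $\rho=2$, the myopic throughput is about $0.889$. The reserve policy, restarted at long intervals, approaches the optimum of about $0.927$. Numerical evaluation of (9) gives $\gamma(2,1)\approx0.958$, attained near $\rho=2.05$.

## VI. Discussion

The two criteria behave differently because of the surplus $Y_t$ in (4). A favorable initial belief can produce a large surplus that is followed by a large shortfall. In steady state, Lemma 6 prevents the mean surplus and the mean shortfall from both being large.

We have not proved that $L_3(k,m)=1-\gamma(k,m)$, which would mean that many channels are always the worst case. For arbitrary $N$, our average-reward bounds match in order when $m/k$ stays away from $0$ and $1$, or when $k-m$ is bounded. A gap remains in the other ranges. The constants in Theorems 1 and 2 are not optimized, and the arguments do not cover $p_{11}<p_{01}$.

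## VII. Conclusion

For identical, positively correlated channels, myopic sensing in the $(k,m)$ model has guarantees that need no bound on the discount factor or on the channel memory. We found the order of its worst-case loss for finite-horizon and discounted reward, with initial beliefs in $[p_{01},p_{11}]$. For average reward we found the worst-case order in $k$, and the exact worst-case ratio in the limit of many channels.

## Appendix

### A. Proof of Lemma 2

Lemma 1 gives $D\le1$. Write $p=p_{11}$. A *pair* $(c,y)$ consists of a word $c$ of revealed entries and a nonincreasing vector $y$ of beliefs for unrevealed entries, with total length $N-1$. Define the nonnegative quantities

$$d_t(c,y)=U_t(c,y,0)-U_t(c,0,y),$$
$$\hat d_t(c,y)=U_t(\tau c,\tau y,p_{01})-U_t(\tau c,p_{01},\tau y).$$

A word with no zero contributes nothing to $D$. By conditioning on the position of the first zero, it suffices to bound $\hat d_t(c,y)$ when $c$ consists of at least $K$ ones and nothing else.

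**Step 1: a transition.** If $y$ is empty, then $\hat d_t=0$. Otherwise let $\tilde c$ be the state of $c$ after one transition. The function

$$z\mapsto U_t(\tilde c,\tau y,z)-U_t(\tilde c,z,\tau y)$$

is affine, and by (3) it is nonpositive at $z=\tau(y_1)$. Put $\kappa=\delta y_1/\tau(y_1)$, with $0/0=0$. Since $p_{01}=(1-\kappa)\tau(y_1)$,

$$\hat d_t(c,y)\le\kappa\,\mathbb E\,d_t(\tilde c,\tau y). \tag{10}$$

**Step 2: sensing.** For any pair $(c,y)$, draw a word $\tilde y$ with independent entries of means $y$. Put

$$x=(c,\tilde y),\qquad \bar s=(x,0),\qquad \underline s=(c,0,\tilde y),\qquad b=k-R(\bar s)\ge r.$$

Reveal $\tilde y$ from left to right until the first $k$ entries and the first $b$ zeros of $x$ are known, or until it is exhausted.

Call the slot *critical* if $c$ has fewer than $k$ entries and $|x|_{k-1}<m$. Then $R(\bar s)>R(\underline s)$ exactly when the slot is critical and $x_k=1$. Call this event a *gain*. On a gain, $u_t(\bar s)-u_t(\underline s)\le1$ by Lemma 1, and we stop.

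Otherwise the difference equals $\beta[\hat u_{t+1}(M^b\bar s)-\hat u_{t+1}(M^b\underline s)]$. If $x$ has fewer than $b$ zeros, the two words coincide, and we stop.

In the remaining case we continue. Either nothing new was revealed, or the last revealed entry is the $b$th zero of $x$. Indeed, the only alternative is that $x_k$ was revealed after $b$ zeros. This forces $x_k=1$ and $|x|_k\le m$, which is a gain.

Delete the first $b$ zeros from the revealed prefix to obtain $c'$. Append $b$ zeros to the unrevealed beliefs to obtain $y'$. In both situations just described, $M^b\bar s$ and $M^b\underline s$ have independent entries with means $(c',y',0)$ and $(c',0,y')$. Thus

$$d_t(c,y)\le\mathbb P(\text{gain})+\mathbb E\big[\hat d_{t+1}(c',y');\ \text{continue}\big]. \tag{11}$$

**Step 3: weights.** Alternate (10) and (11), numbering the slots $n=1,2,\dots$. Let $\lambda_n$ be the product of the first $n$ factors $\kappa$. Give an entry revealed in slot $n$ with belief $w$ the *weight* $\lambda_nw$. The initial ones count as revealed in slot $0$, with belief and weight $1$. In a critical slot $n$, let $\phi_n$ be the weight of $x_k$. Criticality is decided before $x_k$ is revealed, so

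$$\hat d_t(c,y)\le\mathbb E\sum_{n\text{ critical}}\phi_n. \tag{12}$$

The running quantity $\lambda y_1$ does not increase when entries are revealed. A transition multiplies it by $\delta$, because $\kappa\tau(y_1)=\delta y_1$. So successive weights are nonincreasing, and each transition multiplies them by at most $\delta\le p$.

Number the entries in order of revelation, and generate them from independent uniform variables $\xi_1,\xi_2,\dots$. Suppose that entry $i$ is revealed in slot $n_i$ with belief $w_i$. Let it be good in all of the slots $n_i,\dots,n$ exactly when $\xi_i\le w_ip^{\,n-n_i}$. Once it is bad, use independent randomness for it. This construction has the correct law.

Consider a critical slot $n$. Each earlier slot deleted at least $r$ revealed entries. Hence at least $k-1+r(n-1)=m+rn-1$ entries were revealed before $x_k$. For each of them, $\phi_n\le w_ip^{\,n-n_i}$. Any such entry with $\xi_i\le\phi_n$ has therefore stayed good, and lies among the first $k-1$ positions. So does any initial one with $\xi_i\le p^n$. Consequently, for each $0\le K_0\le K$,

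$$\#\{i\le K_0:\xi_i\le p^n\}+\#\{K_0<i<m+rn:\xi_i\le\phi_n\}<m. \tag{13}$$

**Step 4: order statistics.** Suppose that fewer than $j$ of $h$ independent uniform variables are at most $\phi\le1$. Then $\phi$ is at most the $j$th smallest of them, taken to be $1$ if $j>h$. The mean of this order statistic is at most $j/(h+1)$.

Apply (13) with $K_0=m$, conditioning on $\xi_1,\dots,\xi_m$. This gives

$$\mathbb E[\phi_n;\ n\text{ critical}]\le\frac{m(1-p^n)}{rn}\le\frac{m(1-p)}r.$$

The slots $n\le n_0=\lfloor1/(1-p)\rfloor$ thus contribute at most $m/r$ to (12).

For $n>n_0$, apply (13) with $K_0=0$. Each critical weight is at most the $m$th smallest of the first $m+r(n_0+1)-1$ uniform variables. The weights decay geometrically, so these slots contribute at most

$$\frac{1}{1-p}\cdot\frac{m}{r(n_0+1)}\le\frac mr.$$

This proves $D(K)\le2m/r$.

Finally take $K_0=m+\ell$, and let $\eta$ be the $m$th smallest of $\xi_1,\dots,\xi_{m+\ell}$. By (13), every critical slot satisfies $n\ge n_1=\lfloor\ln\eta/\ln p\rfloor+1$. The variables $\xi_i$ with $i>m+\ell$ are independent of $\eta$, and $rn_1-\ell\ge rn_1/2$. Given $\eta$, the sum in (12) therefore has mean at most

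$$\frac{2m}{rn_1(1-p)}\le\frac{2m}{rp}\cdot\frac1{\ln(1/\eta)},$$

where we used $\ln(1/p)\le(1-p)/p$.

By Rényi's representation of order statistics, $\ln(1/\eta)$ is a sum of independent exponential variables with rates $m,\dots,m+\ell$. Put $\alpha=\sum_{j=m}^{m+\ell}m/j$. Since $1+z/j\ge(1+z/m)^{m/j}$,

$$\mathbb E\frac1{\ln(1/\eta)}=\int_0^\infty\prod_{j=m}^{m+\ell}\Big(1+\frac zj\Big)^{-1}dz\le\frac m{\alpha-1}=\Big(\sum_{j=m+1}^{m+\ell}\frac1j\Big)^{-1}.\qquad∎$$

### B. Proof of Lemma 3

Let $T=\lfloor\theta_1/\epsilon\rfloor$. For small $\epsilon$, unsensed channels never run out in $T$ slots. In slot $t\le T$ each has belief $(1+o(1))\epsilon\rho(\epsilon t)$. The myopic count is thus a sum of $k$ independent two-state chains, and it converges to $X(\cdot)$ on the time scale $\theta=\epsilon t$.

Under the reserve policy, call a marked channel *live* if it has been good ever since it was marked. Call a slot *exceptional* if a marked channel that is not live is sensed.

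A marked channel causes at most one exceptional slot, unless it turns bad and then good again. That event has probability at most $Tp_{01}=O(\epsilon)$ and causes at most $T$ exceptional slots. The expected number of channels ever marked is $O(1)$. Hence so is the expected number of exceptional slots.

In any other slot, if $j$ channels are live, exactly $k-f(j)$ new channels are sensed, and the reward is $f$ of the resulting live count. An exceptional slot changes the law of the number of new marks by $O(\epsilon)$ in total variation.

So, except with probability $O(\epsilon)$, the live count agrees with the Markov chain in which each live channel dies with probability $\epsilon$ and $k-f(j)$ new channels are then tried. This chain converges to $K(\cdot)$. Rewards are bounded, so the expectations converge. ∎

### C. Proof of Lemma 4

The process $K(\theta)$ dominates $X(\theta)$ stochastically. Apply Lemma 3 with horizon $\theta_1/\epsilon$ for (P1). For (P2), take $\beta=e^{-\epsilon/\theta_1}$ and sum by parts. This gives, for $i=1,2$,

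$$L_i(k,m)\ge\frac1{e\,m\theta_1}\int_0^{\theta_1}\big[\mathbb Ef(K(\theta))-\mathbb Ef(X(\theta))\big]\,d\theta. \tag{14}$$

Take $j_0=k$. Then $K$ also dominates the process $K^0$ that starts at $k$ and has birth rate $r\rho(\theta)$ in every state.

If the lemma fails, it fails along a sequence of pairs $(k,m)$ of one of the following three kinds.

**Case 1: $r$ is bounded.** We have $L_1\ge L_3$ by (1). We have $L_2\ge L_3$ by restarting an optimal $T$-slot policy and letting $\beta\to1$. Theorem 3, whose proof does not use this lemma, gives $L_3=\Omega(1/k)$. This is the required order.

**Case 2: $r\to\infty$ and $k/m$ is bounded.** Take the constant $\rho=m/(2r)$ and $\theta_1=\ln(1+2r/m)$. Then $\theta_1=\Theta(r/m)$ and $(1+\rho)\theta_1=O(1)$. The mean $\mu=\mathbb EK^0$ satisfies

$$\mu(\theta)-m=\tfrac m2\big(e^{\theta_1-\theta}-1\big).$$

On $[0,\theta_1]$ this lies between $\frac m2(\theta_1-\theta)$ and $k(\theta_1-\theta)$. The difference $d=\mu-\mathbb EX$ solves

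$$d'=-(1+\rho)d+\rho(\mu-m),\qquad d(0)=0.$$

On $[\theta_1/2,\theta_1]$ it is therefore $\Omega(\rho m\theta_1^2)$, hence at least $c_1r$ for some $c_1>0$. It follows that $\mathbb Ef(X)\le\mathbb EX\le m-c_1r/2$ on a final subinterval of length $\Omega(\theta_1)$.

On the other hand, $\operatorname{Var}K^0(\theta)\le2k\theta_1=O(r)$ and $\mu\ge m$. So $\mathbb Ef(K)\ge m-O(\sqrt r)$. Now (14) gives $L_i=\Omega(r/k)$.

**Case 3: $\Lambda=\ln(k/m)\to\infty$.** Take $\rho(\theta)=\rho_0e^{-\theta}$ with $\rho_0=k/m$. Then $X(\theta)\sim\mathrm{Bin}(k,x(\theta))$, where $x'=\rho(1-x)-x$ and $x(0)=1$. Since $\rho$ decreases, $x\ge\rho/(1+\rho)$. Hence

$$x(\theta)=e^{-\theta}\Big(1+\rho_0\int_0^\theta(1-x)\Big)\le e^{-\theta}\big(1+\rho_0\ln(1+e^\theta/\rho_0)\big).$$

Let $\theta=2\Lambda+\ln\Lambda+z$ with $1\le z\le2$. Then $X(\theta)$ is dominated by a Poisson variable of mean $-k\ln(1-x)\le(1+o(1))me^{-z}$. Also $K^0(\theta)$ dominates a Poisson variable of mean $r\rho_0\theta e^{-\theta}=(2+o(1))me^{-z}$.

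The derivative of $\lambda\mapsto\mathbb Ef(\mathrm{Poi}(\lambda))$ is $\mathbb P(\mathrm{Poi}(\lambda)<m)$. By Markov's inequality it is at least $1/4$ for $\lambda\le3m/4$. So the integrand in (14) is $\Omega(m)$ on an interval of length one. Taking $\theta_1=2\Lambda+\ln\Lambda+2$ gives $L_i=\Omega(1/\Lambda)$. ∎

### D. Proof of Lemma 7

Generate each transition by keeping the state with probability $\delta$, and otherwise redrawing it as Bernoulli$(\omega_o)$. Tell the user of each redraw as it occurs, but not of its outcome. This can only increase the optimum. Each channel is then known good, known bad, or unknown with belief $\omega_o$. Put

$$x=\frac{\omega_o}{1-\omega_o}=(1-\delta)\rho.$$

Let $\mathcal G$ be the class of concave functions $G$ on the nonnegative integers whose increments $\Delta G(i)=G(i+1)-G(i)$ lie in $[0,1/x]$.

**Step 1: one slot.** Sensing unknown channels one at a time drives a walk $(i,b)$. Here $i$ counts the known good channels and $b$ counts the failures in this slot. A trial raises $i$ with probability $\omega_o$, and otherwise raises $b$.

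For $G\in\mathcal G$, let $\Psi(i,b)$ be the mean of $k-b+G(i)$ at the first time the walk from $(i,b)$ satisfies $b+f(i)\ge k$. Outside this stopping region, a trial leaves the mean of $\Psi$ unchanged. Inside it, a trial changes the mean by $\omega_o\Delta G(i)-(1-\omega_o)\le0$. So $\Psi$ is a supermartingale along the walk. A walk started outside the region stops with $k-b=f(i)$, and therefore

$$\Psi(i,b)\ge\min\{f(i),k-b\}+G(i)\quad\text{everywhere}.$$

The reward in a slot that ends at $(i,b)$ is at most $\min\{f(i),k-b\}$. Thus, from $j$ known good channels, the expected reward plus $G$ of the final count is at most $\Gamma G(j):=\Psi(j,0)$, for every action.

**Step 2: $\Gamma$ preserves $\mathcal G$.** Since $m<k$,

$$\Delta\Gamma G(j)=(1-\omega_o)\big[\Psi(j+1,0)-\Psi(j,1)\big].$$

Run these two walks with the same trials, and let the second stop with count $I$. If $I<m$, the first stops at the same time with count $I+1$. Otherwise it runs until the next failure, gaining a further geometric number $Z$ of successes, with $\mathbb EZ=x$. The bracket is therefore $\mathbb E\chi(I)$, where

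$$\chi(i)=\begin{cases}1+\Delta G(i),&i<m,\\ \mathbb EG(i+1+Z)-G(i),&i\ge m.\end{cases}$$

The function $\chi$ is nonincreasing, by concavity and because $\chi(m)\le(1+x)\Delta G(m)\le1+\Delta G(m)$. Its values lie in $[0,1+1/x]$.

The count $I$ is stochastically nondecreasing in $j$. Indeed, a walk from $(j,1)$ either has already stopped, or moves to $(j+1,1)$, or moves to $(j,2)$. By the same coupling, a walk from $(j,2)$ ends below one from $(j+1,1)$.

Hence $\Delta\Gamma G$ is nonincreasing, nonnegative, and at most $(1-\omega_o)(1+1/x)=1/x$.

**Step 3: comparison with (8).** Let $K\sim a^*$ and $C\sim\mathrm{Bin}(K,\delta)$. We claim that, whenever $\mathbb P(C=j)>0$,

$$\Gamma G(j)\le\mathbb E[f(K)+G(K)\mid C=j]. \tag{15}$$

The argument is the two-crossing criterion of [11]. Let $P$ be the conditional law of $K-j$. By (8),

$$(l+1)P(l+1)=x\big(k-f(j+l)\big)P(l).$$

Let $P'$ be the law of the number of successes of the stopped walk from $(j,0)$. The function $\psi(l)=l+xf(j+l)$ has mean $xk$ under $P$, by summing the last display. It has the same mean under $P'$, by Wald's identity.

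With $d=(m-j)^+$,

$$P'(l)=\begin{cases}\binom{d+r}{l}\omega_o^l(1-\omega_o)^{d+r-l},&l\le d,\\[2pt] \binom{l+r-1}{l}\omega_o^l(1-\omega_o)^r,&l>d.\end{cases}$$

Passing from $l$ to $l+1$ multiplies $P'/P$ by $1$ if $l<d$, by $1-\omega_o$ if $l=d$, and by $(1-\omega_o)(l+r)/r$ if $l>d$. So $P'/P$ is first nonincreasing and then increases to infinity. The set $\{P'<P\}$ is thus a finite interval.

Put $g(l)=(f+G)(j+l)$. The quotient $\Delta g/\Delta\psi$ equals $(1+\Delta G)/(1+x)$ when $j+l<m$, and $\Delta G$ otherwise. It is nonincreasing, since $G$ is concave and $x\Delta G\le1$. So $g$ is a concave function of $\psi$.

Choose an affine function $h$ of $\psi$ with $g\ge h$ on $\{P'<P\}$ and $g\le h$ elsewhere. A chord will do, or a supporting line if the interval is a single point. Then

$$\sum_l(P'-P)g=\sum_l(P'-P)(g-h)\le0,$$

which is (15).

**Step 4: iteration.** Set $H_{T+1}=0$, $G_t(i)=\mathbb EH_{t+1}(\mathrm{Bin}(i,\delta))$ and $H_t=\Gamma G_t$. We have $\Delta G_t(i)=\delta\,\mathbb E\Delta H_{t+1}(\mathrm{Bin}(i,\delta))$. By Step 2, all these functions lie in $\mathcal G$.

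Step 1 and backward induction give $V^T\le H_1(0)\le\mathbb EH_1(C)$. By (15),

$$\mathbb EH_t(C)\le A^*(\rho)+\mathbb EH_{t+1}(C).$$

Summing over $t$ completes the proof. ∎

### E. Proof of Lemma 8

Put $q=\rho/(1+\rho)$, $S=\sum_j(m-j)^+a_j$ and $Q=\sum_j(j-m)^+a_j$. Choose $Z$ so that $\tilde a=Za^*$ agrees with $a$ at $0$. Then $\tilde a_j=a_j$ for $j\le m$, so

$$A^*-A=S(1-1/Z),\qquad Z-1=\sum_{j>m}(\tilde a_j-a_j). \tag{16}$$

For $j\ge m$,

$$\frac{\tilde a_{j+1}}{\tilde a_j}=\frac{r\rho}{j+1},\qquad\frac{a_{j+1}}{\tilde a_{j+1}}=\frac{a_j}{\tilde a_j}\Big(1-\frac{j-m}r\Big). \tag{17}$$

At $q=m/k$, the law $a$ has mean $m$, mode $m$ and variance $\sigma^2\ge1/2$. Summing the identity $(kq-j)a_j=(1-q)[(j+1)a_{j+1}-ja_j]$ over $j<m$ gives de Moivre's formula:

$$S=Q=\sigma^2a_m\le\sigma/2\qquad\text{at }q=m/k. \tag{18}$$

**Lower bound.** Take $q=m/k$. Chebyshev's inequality gives $a_m\ge1/(8\sigma)$, so $S\ge\sigma/8$. There are at least $\sqrt m/2$ integers $y$ in $[\sqrt m+1,3\sqrt m]$. For each of them, (17) gives

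$$\tilde a_{m+y}\ge a_me^{-y(y+1)/(2m)}\ge e^{-6}a_m,\qquad 1-\frac{a_{m+y}}{\tilde a_{m+y}}\ge1-e^{-m/(2r)}\ge\frac m{2k}.$$

Since $\sigma\le\sqrt m$, we obtain $Z-1=\Omega(m/k)$. By (16) and $A^*\le m$, it follows that $1-A/A^*=\Omega(\sigma/k)$.

**Upper bound.** Telescoping the second relation in (17) gives

$$Z-1=\frac1r\sum_{i>m}(i-m)a_i\,\frac{\sum_{j>i}\tilde a_j}{\tilde a_i}.$$

By the first relation, the last fraction is nonincreasing for $i\ge m$, so it is at most $Z/a_m$. Hence

$$A^*-A\le\frac{SQ}{ra_m}. \tag{19}$$

Suppose that $q<m/k$, and put $\zeta=r\rho/m<1$. Then $a_{m+i}/a_m=\zeta^ic_i$, where $c_i$ is the value of this ratio at $q=m/k$. We have $c_i\le1$, and $\sum_{i\ge1}ic_i=\sigma^2$ by (18). Therefore

$$\frac Q{a_m}\le\min\Big\{\zeta\sigma^2,\frac\zeta{(1-\zeta)^2}\Big\}\le\min\Big\{\sigma^2,\frac{\zeta\sigma}{1-\zeta}\Big\}.$$

Since $S=Q+rq(1-\zeta)/\zeta$, this gives $SQ/a_m\le Q\sigma^2+rq\sigma$. The function $Q$ is convex in $q$ and vanishes at $0$, so $Q\le(kq/m)\sigma/2$. Also $rq=(kq/m)\sigma^2$. Thus

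$$\frac{SQ}{a_m}\le\frac32\,\sigma^3\min\{1,kq/m\}. \tag{20}$$

At $q=m/k$, (20) follows from (18). For $q>m/k$, it follows by exchanging successes and failures, which exchanges $m$ with $r$ and $S$ with $Q$.

Finally, $A$ is increasing and concave in $q$, vanishes at $0$, and is at least $m-\sigma/2\ge m/2$ at $q=m/k$. So $A\ge\frac m2\min\{1,kq/m\}$. With (19) and (20),

$$1-\frac A{A^*}\le\frac{A^*-A}{A}\le\frac{3\sigma^3}{rm}=\frac{3\sigma}k.\qquad∎$$
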